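\documentclass[final,3p,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nens}{n_{\mathrm{ens}}}
\newcommand{\none}{n_{\mathrm{one}}}

\journal{Pre-print}

\begin{document}

\begin{frontmatter}

\title{Federated Ensemble Learning from Data-Poor Clients:\\
A Dimension that Characterizes Personalization\\ in Realizable Binary Classification}
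\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Personalized Federated Learning (PFL), clients train one part of a model together and adapt the other part locally. Standard generalization bounds justify this design when each client has enough data to fit its own part. We determine what a federation can teach when its clients hold any number $n$ of examples, including fewer than the VC dimension of the personal part. The setting is realizable binary classification, with arbitrary client-specific input distributions and no limit on computation. We attach a combinatorial dimension $d_n$ to every architecture and prove that, given enough clients with $n$ examples each, a new client needs $\Theta(d_n/\varepsilon)$ examples to reach expected error $\varepsilon$. The constants are absolute. This holds whenever $d_n\ge2$, $\varepsilon<1/(200n^2)$, and the capacity of the shared part is sublinear in the number of clients, as it is for finite classes and standard neural networks. A boosting-style ensemble of shared bodies attains the upper bound, and the lower bound applies to every learner. For every head class of finite VC dimension at least two, we then find the exact least $n$ at which the cost of personalization can be made independent of the body class. For ReLU or sigmoid heads with $W$ parameters it is at most $2W+2$, at any depth. For some heads of VC dimension $d$ it is $2$, although a learner that keeps a bounded number of bodies needs $d+1$.
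\end{abstract}

\begin{keyword}
Personalized Federated Learning, Ensembles, Metalearning, Learning Theory
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A federation often has many clients and little data on each of them. When the clients also label their data differently, a common remedy is to split the model into a shared \emph{body} and a personal \emph{head} \cite{fedper,fedrep}. The hope is that the federation pays for the body and that an individual client pays only for its head.

Emrani, Najafi and Motahari \cite{ppfe} study how large the personal part can be. Their method, PPFE, boosts an ensemble of models with increasingly deep heads. For $K$ clients with $n$ examples each, their generalization bound has the form
\begin{equation}
\widetilde{\mathcal O}\left(\sqrt{\frac{\text{shared capacity}}{Kn}}+\sqrt{\frac{\text{personal capacity}}{n}}\right).
\label{eq:ppfe}
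\end{equation}
The second term does not decrease with $K$, so the bound is uninformative once the head is large compared with a local dataset. Such a client cannot expect to learn its own head. It may still help to learn the body, for the benefit of a client that has more data.

How much can such clients help? Metalearning theory answers this for learners that return one body from the given class and keep the given heads. There the relevant quantity is a dual Helly number, which can be far larger than the VC dimension of the heads \cite{few,erm}. That theory does not say what is possible for general learners, and ensembles such as PPFE fall outside it. The case of heads that can memorize a local dataset is especially unclear, because a wrong body may then fit every client perfectly.

\subsection{Our Contribution}

We answer the question for realizable binary classification. There are $K$ \emph{helper} clients with $n$ examples each and one \emph{target} client with $m$ examples, all drawn from one population. Input distributions may differ arbitrarily between clients, and computation is unrestricted. Let $\Err(K,n,m)$ be the minimax expected error of the target.

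We introduce the \emph{personal dimension} $d_n$ of an architecture (Definition~\ref{def:dn}). At $n=0$ it is the VC dimension of the whole model. It is nonincreasing in $n$, and it eventually equals the VC dimension of the personal part. Theorem~\ref{thm:main} shows that, whenever $d_n\ge2$,
\begin{equation}
\min\left\{\frac{d_n}{m},\frac1{n^2}\right\}
\;\lesssim\;\Err(K,n,m)\;\lesssim\;
\frac{d_n}{m}+d_n\left(\frac DK\right)^{1/\max\{4,2n\}},
\label{eq:intro}
\end{equation}
with absolute constants, where $D$ is the shared capacity. In a large federation and at errors below a constant times $1/n^2$, the number $d_n$ therefore plays the role that the VC dimension plays for a single learner. The result covers any division into shared and personal parameters. For body--head models it has three consequences.
\begin{itemize}
\item For every head class of finite VC dimension at least two, we identify the exact number of examples per helper at which the target's sample complexity can be bounded independently of the body class (Theorem~\ref{thm:heads}).
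\item We identify the corresponding threshold for learners that keep one body, or any bounded number of bodies. The two thresholds can be $2$ and $d+1$ for heads of VC dimension $d$. Ensembles of bodies are thus statistically necessary in general.
\item For ReLU or sigmoid heads with $W$ parameters, both thresholds are at most $2W+2$ at any depth (Theorem~\ref{thm:neural}), although the VC dimension can be of order $W^2$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:method} describes the learner, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:examples} works out examples. Section~\ref{sec:conclusion} concludes. The proofs are in \ref{app:proofs}.

\section{Related Works}
\label{sec:related}

\subsection{Shared Representations in Federated and Multi-Task Learning}

The model of a population of tasks, and bounds of the type \eqref{eq:ppfe}, go back to Baxter \cite{baxter}; see also \cite{maurer}. For linear bodies under distributional assumptions, much is known about estimating the shared subspace, including from very small tasks \cite{fedrep,tripuraneni,even,cai}. We assume neither linearity nor anything about the input distributions, but we do assume noiseless labels. The idea of training several shared bodies in sequence and combining them at the client is taken from PPFE \cite{ppfe}.

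\subsection{Learning from Very Small Tasks}

The closest work is that of Aliakbarpour et al.\ \cite{few}. They show that one body can be learned when $n$ is at least the dual Helly number of the heads \cite{helly}. This is the least $h$ such that every sample that no head fits has a subsample of size at most $h$ that no head fits. For halfspaces in $\mathbb R^k$ it equals $k+2$, which they identify as the minimum in that case. Alon, Hanneke, Moran and Shalit \cite{erm} characterize, by a refined dual Helly number, the task size needed by proper empirical risk minimizers over a finite family of classes. Our characterization covers all learners and gives the target's sample complexity at every $n$. Our thresholds are at most $\max\{2,h\}$ and at most the VC dimension plus one.

Two earlier results point to the VC dimension as a sufficient task size. Yang, Hanneke and Carbonell \cite{yang} show that VC-many examples per task identify a prior over a known class when the input distribution is common to all tasks. Hanneke, Livni and Moran \cite{hlm} show that majority votes enjoy a Helly property of order $\mathcal O(\VC)$. Our main concern is what happens below the VC dimension.

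Several of our tools are borrowed. We use the one-inclusion predictor \cite{hlw} on classes defined only through their finite samples, as in \cite{partial}. The passage from small subsamples to a large sample follows \cite{few}. The lower bound uses moment matching and polynomial duality, in the style of \cite{wuyang}, together with a signed de Finetti representation \cite{kerns}. The proof of Theorem~\ref{thm:neural} is a finite version of an alternation argument from model theory \cite{dprank}, and Sontag \cite{sontag} proved a related bound for points in general position.

\section{Preliminaries}
\label{sec:prelim}

Write $[N]=\{1,\dots,N\}$. An \emph{architecture} is a family $(\cH_\psi)_{\psi\in\Psi}$ of nonempty classes of functions $\cX\to\{0,1\}$. Here $\psi$ is the shared parameter, and $\cH_\psi$ contains the classifiers obtained by varying the personal parameters. Let $d=\sup_\psi\VC(\cH_\psi)$. In a \emph{body--head} architecture, $\Psi$ is a class $\cF$ of bodies $f:\cX\to\cZ$, and $\cH_f=\{g\circ f:g\in\cG\}$ for a class $\cG$ of heads $\cZ\to\{0,1\}$.

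A \emph{client} is a distribution $P$ on $\cX\times\{0,1\}$, and a \emph{population} is a distribution $Q$ over clients. A client is \emph{realizable under $\psi$} if some member of $\cH_\psi$ has zero error on it. A population is \emph{realizable} if almost all of its clients are realizable under one and the same $\psi^*$.

Draw $P_1,\dots,P_K,P$ independently from $Q$. A learner, which may be randomized, receives $n$ independent examples from each helper $P_k$ and $m$ from the target $P$. It then predicts the label $y$ of a fresh example from $P$, given its input. We study
\[
\Err(K,n,m)=\inf_{\text{learner}}\ \sup_{Q\text{ realizable}}\ \mathbb P(\widehat y\ne y).
\]
We make the usual measurability assumptions, which hold automatically when $\cX$ and $\Psi$ are countable.

We say that $\psi$ \emph{fits} a labeled sequence if some member of $\cH_\psi$ agrees with it. It \emph{shatters} a sequence or set of inputs if it fits all of its labelings. It \emph{$n$-shatters} a sequence or set if it shatters every subsequence or subset of size at most $n$. We use the same words for a head class $\cG$ and points of $\cZ$.

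\begin{definition}[Personal Dimension]
\label{def:dn}
The personal dimension $d_n$ is the supremum of the sizes of finite sets $A\subseteq\cX$ with the following property: for every labeling $\sigma$ of $A$, there is a $\psi\in\Psi$ that fits $\sigma$ and $n$-shatters $A$.
\end{definition}

The parameter $\psi$ may depend on $\sigma$. A set shattered by one $\psi$ always qualifies, and for $n>d$ an $n$-shattered set has at most $d$ points. Hence
\begin{equation}
\VC\Big(\bigcup_\psi\cH_\psi\Big)=d_0\ \ge\ d_1\ \ge\ d_2\ \ge\ \cdots\ \ge\ d,
\qquad d_n=d\quad\text{for }n>d.
\label{eq:chain}
\end{equation}

\begin{definition}[Shared Capacity]
Given $K$ and $n$, let $D\ge1$ be any number such that, for all $\boldsymbol x^1,\dots,\boldsymbol x^{2K}\in\cX^n$, the list of restrictions $(\cH_\psi|_{\boldsymbol x^1},\dots,\cH_\psi|_{\boldsymbol x^{2K}})$ takes at most $e^D$ values as $\psi$ varies.
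\end{definition}

For finite $\Psi$ we can take $D=\max\{1,\log|\Psi|\}$. By a \emph{standard network} we mean a fixed finite computation with real parameters, built from arithmetic operations, comparisons and exponentials. This includes ReLU, sigmoid, $\tanh$ and softmax units. For a standard network with $p$ shared parameters we can take $D=p\log K+\mathcal O(1)$, where the constant depends on the network and on $n$ (see Lemma~\ref{lem:omin}).

\section{Proposed Method}
\label{sec:method}

Fitting the helpers is not enough when $n\le d$. A body that shatters a helper's inputs fits that helper whatever its labels are, and predicts nothing about them. A useful body rules out some labelings without ruling out the observed one. Our method builds an ensemble that does so on as many helpers as possible.

The method has three parameters besides the ensemble size $T$. They are an order $r\in[n]$, a length $w\ge r$, and a set $\cN$ of labeled sequences of length $w$ such that:
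\begin{itemize}
\item[(N1)] every sequence of $w$ inputs has a labeling in $\cN$;
\item[(N2)] no $\psi$ both fits a member of $\cN$ and $r$-shatters its inputs.
\end{itemize}
These parameters depend on the architecture and not on the data. Definition~\ref{def:dn} provides such a set with $w=d_n+1$.

\subsection{Federated Boosting of Bodies}

Each helper keeps $r$ examples. A parameter $\psi$ \emph{covers} a helper if it does not shatter these $r$ inputs. At each stage, the server chooses a parameter that fits every helper and covers as many of the still uncovered helpers as possible. As in boosting, later stages concentrate on what earlier stages left unexplained. The analysis is that of greedy set cover.

\subsection{Personalization}

Given $\psi_1,\dots,\psi_T$, the target forbids the labeled sequences in $\cB=\cB_1\cup\cB_2$, where
\begin{equation}
\begin{aligned}
\cB_1&=\{\text{labeled sequences of length $r$ that some $\psi_t$ does not fit}\},\\
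\cB_2&=\{\text{members of $\cN$ whose inputs are $r$-shattered by every $\psi_t$}\}.
\end{aligned}
\label{eq:forbidden}
\end{equation}
A labeled sequence is \emph{admissible} if it has no subsequence in $\cB$. On any sequence of inputs, the admissible labelings have VC dimension less than $w$, so the one-inclusion predictor applies. A large sample from the target may be inadmissible by accident. The target therefore splits its data into blocks of geometrically growing size and uses the largest admissible one.

\begin{algorithm}[t]
\caption{Covering Ensemble}
\label{alg:main}
\KwIn{Helper datasets, $m$ target examples, a test input, parameters $T,r,w,\cN$}
Let $S_k$ be the first $r$ examples of helper $k$, and set $\omega_k\gets1$ for all $k$\;
\For{$t\gets1$ \KwTo $T$}{
Among all $\psi$ that fit every $S_k$, choose $\psi_t$ maximizing $\sum_k\omega_k\mathbf 1[\psi\text{ covers }k]$\;
Set $\omega_k\gets0$ for every helper covered by $\psi_t$\;
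}
Send $\psi_1,\dots,\psi_T$ to the target, which forms $\cB$ as in \eqref{eq:forbidden}\;
Form disjoint blocks of target examples of sizes $2^j-1$, $j=0,\dots,J$, with $J$ maximal\;
Predict from the largest admissible block by the one-inclusion rule of Lemma~\ref{lem:predict}\;
\end{algorithm}

\subsection{Computational and Communication Complexity}

The algorithm is a statistical construction, and we do not claim that it runs in polynomial time. The server only needs to know, for candidate parameters, which helpers they fit and cover. The target receives $T$ shared parameters and sends nothing. By Proposition~\ref{prop:upper}, the ensemble size needed for error $\varepsilon$ is at most $\mathcal O(w/\varepsilon)^{\max\{2,r\}}$, whatever the shared capacity.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Non-Asymptotic Minimax Bounds}

\begin{theorem}[Main Result]
\label{thm:main}
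Let $K,n,m\ge1$, and consider any architecture with $d_n\ge2$. Then
\[
\frac1{200}\min\left\{\frac{d_n}{m},\frac1{n^2}\right\}
\;\le\;\Err(K,n,m)\;\le\;
\frac{6d_n}{m}+27\,d_n\left(\frac DK\right)^{1/\max\{4,2n\}}.
\]
When $d_n<\infty$ and $K\ge D$, Algorithm~\ref{alg:main} attains the upper bound with $T=\lfloor\sqrt{K/D}\rfloor$.
\end{theorem}

The lower bound does not involve $K$. In its proof, the helpers' data have exactly the same distribution under all the competing populations. Letting $K$ grow in the upper bound gives the characterization.

\begin{corollary}[Cost of Personalization]
\label{cor:cost}
Suppose that $d_n\ge2$, that $D=o(K)$ as $K\to\infty$, and that $0<\varepsilon<1/(200n^2)$. Let $m_n(\varepsilon)$ be the least $m$ such that $\Err(K,n,m)\le\varepsilon$ for some $K$. Then
\[
\frac{d_n}{200\,\varepsilon}\ \le\ m_n(\varepsilon)\ \le\ \frac{7d_n}{\varepsilon}.
\]
In particular, $m_n(\varepsilon)$ is finite if and only if $d_n$ is finite.
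\end{corollary}

A client learning alone needs order $d_0/\varepsilon$ examples, and a client that is told $\psi^*$ needs order $d/\varepsilon$. Corollary~\ref{cor:cost} and \eqref{eq:chain} describe the whole passage from one to the other.

\subsection{Thresholds for Body--Head Models}

Sharing a body is meant to make the target's cost independent of the body class. We now determine when this is possible.

Fix a head class $\cG$ with $2\le\VC(\cG)<\infty$. Let $u_n$ be the supremum of the sizes of finite sets that $\cG$ $n$-shatters. Let $b_n$ be the supremum of all $N$ such that $\cG$ $n$-shatters a set of $2N$ points that some head splits into two equal halves. Define
\[
\nens=\min\{n\ge2:b_n<\infty\},\qquad \none=\min\{n\ge2:u_n<\infty\}.
\]
Then $\nens\le\none\le\VC(\cG)+1$. If $h$ is the dual Helly number, every $h$-shattered set is shattered, so also $\none\le\max\{2,h\}$.

A \emph{$T$-body learner} selects $T$ members of $\cF$ after seeing the helpers' data. Its prediction may depend on those data in any way, but it sees the target's inputs, including the test input, only through the selected bodies.

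\begin{theorem}[Exact Thresholds]
\label{thm:heads}
Let $2\le\VC(\cG)<\infty$. There is a constant $C$, depending only on $\cG$, such that the following hold. Errors are worst-case over realizable populations.
\begin{itemize}
\item[(i)] If $n\ge\nens$, then for every body class and all $K,m,T$, some $T$-body learner has error at most
\[
C\left(\frac1m+\Big(\frac1T+\frac{TD}{K}\Big)^{1/\nens}\right).
\]
\item[(ii)] If $1\le n<\nens$, then for every $m$ there is a finite body class on which every learner has error at least $1/(200n^2)$, for all $K$.
\item[(iii)] If $n\ge\none$, then for every body class and all $K,m$, some one-body learner has error at most $C\big(1/m+(D/K)^{1/\none}\big)$.
\item[(iv)] If $2\le n<\none$, then for all $m$ and $T$ there is a class of $2T$ bodies on which every $T$-body learner has error at least $6^{-n}/(16T)$, for all $K$.
\end{itemize}
\end{theorem}

From $\nens$ onward, any error $\varepsilon$ can be reached with $m$, $T$ and $K/D$ bounded in terms of $\cG$ and $\varepsilon$ alone. With one example fewer per helper, no number of helpers achieves this. For $\nens\le n<\none$ it can be achieved, but the ensemble must grow as $\varepsilon\to0$.

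\begin{theorem}[Neural Heads]
\label{thm:neural}
Let $\VC(\cG)\ge2$, and suppose that $\cG$ induces $\mathcal O(N^W)$ labelings on any $N$ points, for an integer $W$. Then
\[
\nens\le\none\le2W+2.
\]
This applies to every standard network with $W$ parameters. For heads on $\mathbb R^k$ with one hidden layer of $v\ge3$ ReLU units, where $W=(k+2)v+1$, we also have $\nens>k\lfloor v/3\rfloor$. Both thresholds are therefore $\Theta(W)$ for these heads.
\end{theorem}

\begin{remark}[Deep Personalization]
ReLU networks with $W$ parameters and $L$ layers can have VC dimension of order $WL\log(W/L)$ when $L$ is at most a small multiple of $W$ \cite{bhlm}. This reaches order $W^2$. Theorem~\ref{thm:neural} shows that the required local sample size stays linear in $W$. The theorem covers the final predictor of PPFE, which is one head on the concatenated stage bodies, with $W$ counting all personal weights and ensemble coefficients. At $n=2W+2$ our bound on the constant $C$ comes from Ramsey's theorem and is very large.
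\end{remark}

\begin{remark}[Scope]
The bound \eqref{eq:ppfe} concerns the risk of the training clients and allows noise, whereas our results concern a target client and need realizability. We do not claim that the exponent of $D/K$ in Theorem~\ref{thm:main} is optimal. We also do not characterize the sample complexity at errors above $1/(200n^2)$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Head Classes}

\begin{table}[h]
\centering
\small
\begin{tabular}{lccc}
\toprule
Head class & VC dimension & $\none$ & $\nens$\\
\midrule
Halfspaces in $\mathbb R^k$ & $k+1$ & $k+2$ & $k+2$\\
Axis-parallel boxes in $\mathbb R^k$ & $2k$ & $3$ & $3$\\
Sets of at most $d\ge2$ points of an infinite $\cZ$ & $d$ & $d+1$ & $2$\\
ReLU networks with $W$ parameters & can be $\Omega(W^2)$ & $\le2W+2$ & $\le2W+2$\\
\bottomrule
\end{tabular}
\caption{Examples per helper needed with one body and with an ensemble of bodies.}
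\label{tab:heads}
\end{table}

The first three rows of Table~\ref{tab:heads} are verified as follows. Halfspaces $(k+1)$-shatter any set on the moment curve $s\mapsto(s,\dots,s^k)$, and can halve it if its size is even, so $b_{k+1}=\infty$. Boxes $2$-shatter and halve collinear sets of even size, so $b_2=\infty$. By repeated use of the Erd\H os--Szekeres theorem, every sufficiently large set in $\mathbb R^k$ has three points that are monotone in each coordinate. A box containing the outer two contains the middle one, so $u_3<\infty$. Sets of at most $d$ points $d$-shatter every finite set, so $u_d=\infty$, while $b_n\le d$ for every $n$.

\subsection{Complete Architectures}

\paragraph{Linear bodies} Let $\cF$ be the linear maps $\mathbb R^p\to\mathbb R^k$, with $p>k$, and let $\cG$ be the halfspaces. The $p$ basis vectors can be sent to arbitrary distinct points of the moment curve, on prescribed sides of a fixed hyperplane. Hence $d_n\ge p$ for $n\le k+1$, while $d_0=p+1$ and $d_n=k+1$ for $n\ge k+2$. At errors below $1/(200n^2)$, unlimited helpers with at most $k+1$ examples save only an absolute constant factor over learning alone. This quantifies the threshold of \cite{few} for all learners.

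\paragraph{Gradual transitions} Fix integers $N_1\ge\dots\ge N_d\ge d$. For $j\in[d]$ and $\sigma\in\{0,1\}^{N_j}$, let $\cH_{(j,\sigma)}$ contain the functions on $\mathbb N$ that vanish outside $[N_j]$ and differ from $\sigma$ in at most $j$ places. A set of at least $n$ points is $n$-shattered by $(j,\sigma)$ exactly when $j\ge n$ and the set lies in $[N_j]$. Hence $d_n=N_n$ for $n\in[d]$. The cost of personalization can thus follow any nonincreasing profile.

\section{Conclusion}
\label{sec:conclusion}

For realizable binary classification at small error, the value of a large federation of clients with $n$ examples each is determined, up to absolute constants, by the personal dimension $d_n$. This yields the exact local sample size at which a shared body can be amortized, and shows that ensembles of bodies can lower it by an unbounded factor. The optimal dependence on $K$ when $n\le d$, computationally efficient learners, and the effect of label noise are not settled here.

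\appendix

\section{Theoretical Analysis: Complete Proofs}
\label{app:proofs}

We first record standard facts. We then develop one tool for the upper bounds and one for the lower bounds, and finally prove the three theorems.

\subsection{Preliminaries}

\begin{lemma}[One-Inclusion Graphs \cite{hlw}]
\label{lem:oig}
Let $V\subseteq\{0,1\}^M$ have VC dimension at most $v$. The graph joining members of $V$ that differ in exactly one coordinate has an orientation with all out-degrees at most $v$.
\end{lemma}

\begin{lemma}[Markov's Inequality in Dual Form]
\label{lem:markov}
For integers $n,h\ge1$ there is a signed measure $\kappa_h$ on $[0,1/h]$, of total variation at most $2n^2h$, such that $q'(0)=\int q\,d\kappa_h$ for every polynomial $q$ of degree at most $n$.
\end{lemma}
\begin{proof}
Markov's inequality \cite{borwein}, rescaled to this interval, gives $|q'(0)|\le2n^2h\max_{[0,1/h]}|q|$. Apply the Hahn--Banach and Riesz representation theorems.
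\end{proof}

\begin{lemma}[Definable Classes {\cite[Theorem 1.1]{density}, \cite{wilkie}}]
\label{lem:omin}
Let $\varphi(x;\theta)$, with $\theta\in\mathbb R^p$, be a first-order formula over the ordered real field with exponentiation. As $\theta$ varies, $\varphi$ cuts out $\mathcal O(N^p)$ subsets from any $N$ values of $x$. The constant depends only on $\varphi$.
\end{lemma}

The output of a standard network is described by such a formula. So is the statement that $\psi$ fits a given labeled sequence of length $n$. Applying the lemma to the $2^n\cdot2K$ labelings of $2K$ input sequences gives the bound on $D$ stated in Section~\ref{sec:prelim}.

\begin{lemma}[Symmetrization]
\label{lem:sym}
Let $\mathcal E$ be a family of sets with at most $\Pi$ traces on any $2K$ points. If $\widehat\mu$ is the empirical measure of $K$ independent draws from $\mu$, then
\[
\E\sup_{E\in\mathcal E}\big(\mu(E)-2\widehat\mu(E)\big)\le\frac{3\log\Pi}{K}.
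\]
\end{lemma}
\begin{proof}
By Jensen's inequality we may replace $\mu$ by the empirical measure $\widehat\mu'$ of an independent sample. Condition on the $2K$ points, and swap the two $k$th points with probability $1/2$, independently for each $k$. For fixed $E$, the variable $Z_E=K(\widehat\mu'(E)-2\widehat\mu(E))$ is a sum of independent terms. Each term is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $\E e^{Z_E/3}\le1$. Hence $\E\max_EZ_E\le3\log\Pi$.
\end{proof}

\subsection{Special Tools for Small Local Datasets}

\begin{lemma}[Prediction from Forbidden Sequences]
\label{lem:predict}
Let $\cB$ be a set of nonempty labeled sequences of length at most $w$, and call a labeled sequence admissible if it has no subsequence in $\cB$. Suppose that every sequence of $w$ inputs has an inadmissible labeling. Then there is a predictor from $m$ examples, depending only on $\cB$, whose error on every client $P$ is at most
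\[
w\Big(\frac4m+\sum_{j\ge0}2^{-j}\,q_P(2^{j+1}-1)\Big).
\]
Here $q_P(M)$ is the probability that $M$ independent examples from $P$ are inadmissible.
\end{lemma}
\begin{proof}
First consider one block of $M-1$ examples. Insert the test input at a uniformly random position $i\in[M]$. Let $V\subseteq\{0,1\}^M$ be the set of admissible labelings of the resulting $M$ inputs. Subsequences of admissible sequences are admissible, so $V$ shatters no $w$ coordinates. Fix an orientation from Lemma~\ref{lem:oig} that depends only on $V$. If both completions of the observed labels lie in $V$, predict according to the one that their edge points to. If only one lies in $V$, use it. Otherwise predict $0$.

We claim that
\begin{equation}
\mathbb P(\text{the block is admissible and the prediction is wrong})\le w/M.
\label{eq:block}
\end{equation}
The full labeled sequence $S$ is independent of $i$, because its $M$ examples are i.i.d. Condition on $S$. If $S$ is admissible, an error requires an edge leaving its label vector in direction $i$, and this holds for at most $w-1$ values of $i$. If $S$ is inadmissible, fix one subsequence of $S$ that lies in $\cB$. The block can then be admissible only if $i$ is one of the at most $w$ positions of that subsequence. This proves \eqref{eq:block}.

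Now form disjoint blocks of sizes $2^j-1$ for $j=0,\dots,J$, with $J$ as large as $m$ permits. Then $2^{J+2}>m$. Use the largest admissible block, which exists because block $0$ is empty. By \eqref{eq:block}, block $J$ contributes at most $w2^{-J}\le4w/m$ to the error. A block $j<J$ is used only if block $j+1$ is inadmissible, and that event is independent of block $j$ and of the test example. So block $j$ contributes at most $w2^{-j}q_P(2^{j+1}-1)$.
\end{proof}

The lower bounds add decoy clients to a population so as to cancel all the information in $n$ examples.

\begin{lemma}[Masking]
\label{lem:mask}
For each index $a$, let $R_a$ be a population and let $\nu_a$ be a finite signed measure on clients with
\[
\int P^{\otimes n}\,d\nu_a(P)=\int P^{\otimes n}\,dR_a(P).
\]
Suppose that $|\nu_a|\le\bar\nu$ for all $a$, where $\bar\nu$ has finite total mass $\Lambda$. Then $Q_a=(R_a+\bar\nu-\nu_a)/\Lambda$ is a population in which $R_a$ is a mixture component of weight $1/\Lambda$. The distribution of a helper's $n$ examples under $Q_a$ does not depend on $a$.
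\end{lemma}
\begin{proof}
Comparing total masses in the hypothesis shows that $\nu_a$ has total mass $1$. So $\bar\nu-\nu_a$ is a nonnegative measure of mass $\Lambda-1$. Finally, $\int P^{\otimes n}dQ_a=\Lambda^{-1}\int P^{\otimes n}d\bar\nu$.
\end{proof}

\begin{lemma}[Polarization]
\label{lem:polar}
Let $\widehat P_j$ be the empirical distribution of $j$ independent examples from $P$. Then
\[
P^{\otimes n}=\sum_{j=1}^n\alpha_j\,\E\big[\widehat P_j^{\otimes n}\big],
\qquad\text{where}\quad
\alpha_j=(-1)^{n-j}\binom nj\frac{j^n}{n!}
\quad\text{and}\quad\sum_j|\alpha_j|\le(2e)^n.
\]
\end{lemma}
\begin{proof}
For examples $\xi_1,\dots,\xi_n$, inclusion--exclusion gives
\[
\sum_{I\subseteq[n]}(-1)^{n-|I|}\Big(\sum_{i\in I}\delta_{\xi_i}\Big)^{\otimes n}
=\sum_{\pi}\delta_{\xi_{\pi(1)}}\otimes\dots\otimes\delta_{\xi_{\pi(n)}},
\]
where $\pi$ runs over the permutations of $[n]$. Take expectations over independent $\xi_i\sim P$ and divide by $n!$. The last bound follows from $n^n/n!\le e^n$.
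\end{proof}

Using Lemma~\ref{lem:polar} alone would lose a factor exponential in $n$ in Theorem~\ref{thm:main}. The next lemma avoids this for clients that put most of their mass on one point.

Let $A=\{x_0\}\cup A'$ be finite, with $A'\neq\emptyset$ and $x_0\notin A'$. For a labeling $\sigma$ of $A'$, let $U_\sigma$ be uniform on $\{(x,\sigma(x)):x\in A'\}$. Let $O$ be the point mass at $(x_0,0)$, and put
\[
P_\sigma=(1-\rho)O+\rho U_\sigma .
\]
An \emph{$n$-point client} is a client that is supported on at most $n$ inputs of $A$ and whose label is a function of the input.

\begin{lemma}[Decoys of Bounded Mass]
\label{lem:decoy}
Let $0<\rho\le1/(22n^2)$. There are signed measures $\nu_\sigma$ and a measure $\bar\nu$ of mass at most $2$, all carried by $n$-point clients, such that for every $\sigma$,
\[
P_\sigma^{\otimes n}=\int P^{\otimes n}\,d\nu_\sigma(P)\qquad\text{and}\qquad|\nu_\sigma|\le\bar\nu .
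\]
\end{lemma}
\begin{proof}
Expand $(O+\rho(U_\sigma-O))^{\otimes n}=\sum_{h=0}^n\rho^hF_h$. Here $F_h$ is the sum of the $\binom nh$ tensor products with $h$ factors $U_\sigma-O$ and $n-h$ factors $O$. Subtracting $\rho^n$ times the same expansion at $\rho=1$ removes the term $h=n$:
\begin{equation}
P_\sigma^{\otimes n}=\rho^nU_\sigma^{\otimes n}+\sum_{h=0}^{n-1}(\rho^h-\rho^n)F_h .
\label{eq:expand}
\end{equation}
We have $F_0=O^{\otimes n}$. For $1\le h<n$, examples $\xi=(\xi_1,\dots,\xi_h)$ and $t\in[0,1/h]^h$, define the probability distribution
\[
P_{\xi,t}=O+\sum_{i=1}^ht_i(\delta_{\xi_i}-O).
\]
It is supported on at most $h+1\le n$ inputs. The derivative $\partial_{t_1}\cdots\partial_{t_h}P_{\xi,t}^{\otimes n}$ at $t=0$ is the sum over all placements of $\delta_{\xi_1}-O,\dots,\delta_{\xi_h}-O$ in distinct tensor slots, with $O$ in the other slots. Its mean under $\xi\sim U_\sigma^{\otimes h}$ is therefore $h!\,F_h$. Each entry of $P_{\xi,t}^{\otimes n}$ is a polynomial of degree at most $n$ in each $t_i$. Applying Lemma~\ref{lem:markov} in each variable gives
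\begin{equation}
F_h=\frac1{h!}\iint P_{\xi,t}^{\otimes n}\;d\kappa_h^{\otimes h}(t)\;dU_\sigma^{\otimes h}(\xi).
\label{eq:Fh}
\end{equation}
Substitute \eqref{eq:Fh} into \eqref{eq:expand}, and apply Lemma~\ref{lem:polar} to $U_\sigma^{\otimes n}$. This writes $P_\sigma^{\otimes n}$ as $\int P^{\otimes n}d\nu_\sigma$ for an explicit signed measure $\nu_\sigma$, which depends on $\sigma$ only through the sampling measures $U_\sigma^{\otimes j}$ with $j\le n$.

A uniformly random labeling $\tau$ of $A'$ agrees with $\sigma$ on any $j$ given inputs with probability at least $2^{-j}$. Hence $U_\sigma^{\otimes j}\le2^j\,\E_\tau U_\tau^{\otimes j}$. Define $\bar\nu$ by the formula for $\nu_\sigma$, with each $U_\sigma^{\otimes j}$ replaced by this upper bound, and with each coefficient and each $\kappa_h$ replaced by its absolute value. Then $\bar\nu$ does not depend on $\sigma$, dominates $|\nu_\sigma|$, and is carried by $n$-point clients. Since $h^h/h!\le e^h$ and $4e<11$, its mass is at most
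\[
1+\sum_{h=1}^{n-1}\frac{\rho^h\,2^h(2n^2h)^h}{h!}+\rho^n2^n(2e)^n
\ \le\ \sum_{h=0}^n(4en^2\rho)^h\ \le\ 2. \qedhere
\]
\end{proof}

\subsection{Main Results: Complete Proofs}

\begin{proposition}[Error of Algorithm~\ref{alg:main}]
\label{prop:upper}
Let $1\le r\le\min\{n,w\}$, and let $\cN$ satisfy (N1) and (N2). On every realizable population, Algorithm~\ref{alg:main} has error at most
\[
w\Big(\frac4m+8\,\eta^{1/\max\{2,r\}}\Big),\qquad\text{where}\quad\eta=\frac2{T+1}+\frac{3TD}K .
\]
If no $\psi$ $r$-shatters any sequence of $w$ inputs, the same bound holds with $\eta=3TD/K$.
\end{proposition}
\begin{proof}
Let $Q$ be realizable under $\psi^*$. Almost surely $\psi^*$ fits the sample of each client, so it is a candidate at every stage. Since $w\ge r$, a sequence of length $w$ is $r$-shattered exactly when all its subsequences of length $r$ are shattered.

\medskip\noindent\textbf{Step 1: Lemma~\ref{lem:predict} applies.}
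Take any sequence of $w$ inputs. If some $\psi_t$ does not $r$-shatter it, then one of its labelings contains a member of $\cB_1$. Otherwise, by (N1), one of its labelings lies in $\cB_2$.

\medskip\noindent\textbf{Step 2: inadmissibility is witnessed by $r$ examples.}
Let $E'$ be the set of labeled sequences of length $r$ whose inputs are shattered by every $\psi_t$ but not by $\psi^*$. Put $E=\cB_1\cup E'$. We claim that every inadmissible sequence that $\psi^*$ fits has a subsequence in $E$. This is clear if it contains a member of $\cB_1$. Suppose that it contains a member $S$ of $\cB_2$. Then $\psi^*$ fits $S$, so by (N2) it fails to shatter some $r$ inputs of $S$. Every $\psi_t$ shatters those inputs, by the definition of $\cB_2$. The corresponding subsequence lies in $E'$.

Let $\mu=\int P^{\otimes r}dQ$. Conditionally on the helpers' data, a union bound gives
\begin{equation}
\E_{P\sim Q}\,q_P(M)\le M^r\mu(E).
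\label{eq:union}
\end{equation}

\medskip\noindent\textbf{Step 3: the set $E$ is small.}
No $S_k$ lies in $\cB_1$. Suppose that $\ell$ of the $S_k$ lie in $E'$. These helpers are never covered by the ensemble, and $\psi^*$ covers all of them. By the greedy choice, each of the $T$ stages covers at least $\ell$ new helpers. Hence $(T+1)\ell\le K$, and $E$ has empirical frequency at most $1/(T+1)$.

With $\psi^*$ fixed, the sets $E$ arising from all choices of $(\psi_1,\dots,\psi_T)$ have at most $e^{TD}$ traces on any $2K$ labeled sequences of length $r$. The $S_k$ are independent draws from $\mu$, so Lemma~\ref{lem:sym} gives $\E\mu(E)\le\eta$. Under the additional hypothesis of the proposition, $\cB_2$ is empty. We may then take $E=\cB_1$, whose empirical frequency is $0$.

\medskip\noindent\textbf{Step 4: summation.}
Let $s=\max\{2,r\}$ and $\theta=\eta^{1/s}$. Averaging \eqref{eq:union} over the helpers' data gives
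\[
\E\,q_P(M)\le\min\{1,(\theta M)^s\}\le\min\{1,(\theta M)^2\}.
\]
In the sum $\sum_{j\ge0}2^{-j}\min\{1,(\theta2^{j+1})^2\}$, the terms with $\theta2^{j+1}\ge1$ form a geometric series of total at most $4\theta$. The remaining terms equal $\theta^22^{j+2}$ and also total at most $4\theta$. Lemma~\ref{lem:predict} now gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.}
We may assume that $d_n<\infty$ and $K\ge D$, since otherwise the bound exceeds $1$. Take $r=\min\{n,d+1\}$ and $w=d_n+1$. By \eqref{eq:chain}, $d_r=d_n$ and $r\le w$. Let $\cN$ consist of all labeled sequences of length $w$ for which no $\psi$ both fits the sequence and $r$-shatters its inputs. Then (N2) holds by definition.

Suppose that (N1) fails for some sequence of $w$ inputs. Each of its labelings is then fitted by some $\psi$ that $r$-shatters it. In particular the inputs are distinct, so $d_r\ge w$, a contradiction.

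With $T=\lfloor\sqrt{K/D}\rfloor$ we have $\eta\le5\sqrt{D/K}$. The bound follows from Proposition~\ref{prop:upper}, using $w\le3d_n/2$, $8\sqrt5<18$ and $r\le n$.

\medskip\noindent\textbf{Lower bound.}
Let $N=d_n-1$ if $d_n$ is finite, and $N=m$ otherwise. The property in Definition~\ref{def:dn} passes to subsets, so it holds for some set $A=\{x_0\}\cup A'$ with $|A'|=N$. For each labeling $\sigma$ of $A'$, choose $\psi_\sigma$ that $n$-shatters $A$ and fits $\sigma$ extended by $\sigma(x_0)=0$. Put
\[
\rho=\min\Big\{\frac N{2m},\frac1{22n^2}\Big\}.
\]
Apply Lemma~\ref{lem:mask}, with $R_\sigma$ the point mass at the client $P_\sigma$ and with the measures of Lemma~\ref{lem:decoy}. This gives populations $Q_\sigma$ in which $P_\sigma$ has weight $1/\Lambda\ge1/2$. The client $P_\sigma$ and all $n$-point clients are realizable under $\psi_\sigma$. Hence $Q_\sigma$ is realizable.

Draw $\sigma$ uniformly. The data of all $K$ helpers are independent of $\sigma$. Condition on the target being drawn from the component $R_\sigma$, an event that is independent of $\sigma$ and of the helpers. The test input $x$ lies in $A'$ and is absent from the target's $m$ examples with probability
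\[
\rho\,(1-\rho/N)^m\ge\rho\,(1-m\rho/N)\ge\rho/2 .
\]
In that case its label $\sigma(x)$ is a fair coin, independent of everything the learner sees. The error of any learner, averaged over $\sigma$, is therefore at least
\[
\frac\rho8=\min\Big\{\frac N{16m},\frac1{176n^2}\Big\}.
\]
For finite $d_n\ge2$ we have $N\ge d_n/2$, and for $d_n=\infty$ the minimum is $1/(176n^2)$. Both cases give the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
If $\Err(K,n,m)\le\varepsilon<1/(200n^2)$, the lower bound forces $d_n/(200m)\le\varepsilon$. If $d_n<\infty$ and $m=\lfloor7d_n/\varepsilon\rfloor$, then $6d_n/m<\varepsilon$, and the other term of the upper bound tends to $0$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heads}]
If a body $f$ $r$-shatters a sequence of inputs and $r\ge2$, then their images under $f$ are distinct and form a set that $\cG$ $r$-shatters. We also fix a pair $\{\zeta_0,\zeta_1\}$ shattered by $\cG$. In particular, some head maps $\zeta_y$ to $y$ for both $y$.

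\medskip\noindent\textbf{Part (i).}
Take $r=\nens$ and $w=2b_r+2$. Since $b_r\ge\lfloor\VC(\cG)/2\rfloor$, we have $w\ge\VC(\cG)+1\ge r$. Let $\cN$ consist of the labeled sequences of length $w$ with equally many zeros and ones. Property (N1) is immediate, and (N2) follows from the definition of $b_r$. Membership in $\cB$ now depends on the inputs only through the selected bodies, so Algorithm~\ref{alg:main} is a $T$-body learner. Apply Proposition~\ref{prop:upper}.

\medskip\noindent\textbf{Part (ii).}
Let $N=m+1$. If $n\ge2$, then $b_n=\infty$. So there are an $n$-shattered set of $2N$ points $z_{i,y}$, with $i\in[N]$ and $y\in\{0,1\}$, and a head $g$ with $g(z_{i,y})=y$. If $n=1$, take $z_{i,y}=\zeta_y$ instead. On $\cX=[N]$, consider the bodies $f_\sigma(i)=z_{i,\sigma_i}$ for $\sigma\in\{0,1\}^N$. Each $f_\sigma$ fits $\sigma$ and $n$-shatters $[N]$. Hence $d_n=N>m$, and Theorem~\ref{thm:main} gives the claim.

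\medskip\noindent\textbf{Part (iii).}
Take $r=\none$ and $w=u_r+1\ge\VC(\cG)+1\ge r$. No body $r$-shatters $w$ inputs, so $\cN$ may consist of all labeled sequences of length $w$. Apply the last statement of Proposition~\ref{prop:upper} with $T=1$.

\medskip\noindent\textbf{Part (iv).}
Let $N=2m$. Since $u_n=\infty$, there is an $n$-shattered set $\{z_1,\dots,z_N\}$. On $\cX=[2T]\times[N]\times\{0,1\}$ define, for $a\in[2T]$,
\[
f_a(a',i,y)=\begin{cases}\zeta_y&\text{if }a'=a,\\ z_i&\text{if }a'\ne a.\end{cases}
\]
A client from the population $R_a$ is generated by drawing $\tau\in\{0,1\}^N$ uniformly. Its examples are $((a,i,\tau_i),\tau_i)$ with $i$ uniform in $[N]$. Such a client is realizable under $f_a$.

For $j\le n$, let $L_{a,j}$ be the law of the empirical distribution of $j$ examples from a client drawn from $R_a$. These empirical distributions are realizable under every body: under $f_a$ as above, and under the others because $\{z_1,\dots,z_N\}$ is $n$-shattered. By Lemma~\ref{lem:polar}, we can apply Lemma~\ref{lem:mask} with
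\[
\nu_a=\sum_j\alpha_jL_{a,j},\qquad\bar\nu=\sum_{a,j}|\alpha_j|L_{a,j},\qquad\Lambda\le2T\cdot6^n .
\]
The resulting population $Q_a$ is realizable under $f_a$.

Draw $a$ uniformly. The helpers' data are independent of $a$, so the selected bodies omit $f_a$ with probability at least $1/2$. Independently, the target comes from the component $R_a$ with probability $1/\Lambda$. When both events occur, every selected body maps a target input $(a,i,\tau_i)$ to $z_i$. With probability at least $1-m/N=1/2$, the test index $i$ does not occur among the target's examples. Its label $\tau_i$ is then a fair coin, independent of everything the learner sees. The error is at least $1/(8\Lambda)\ge6^{-n}/(16T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neural}]
The growth condition makes $\VC(\cG)$ finite. Let $r=2W+2$, and suppose that $u_r=\infty$. Fix $L$, take a sufficiently large $r$-shattered set, and order it linearly. For each subset $I=\{i_1<\dots<i_r\}$, choose a head $g_I$ with $g_I(i_l)=1$ for odd $l$ and $g_I(i_l)=0$ for even $l$.

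Color each subset $\{j_0<\dots<j_r\}$ of size $r+1$ by the vector whose $l$th entry is the value at $j_l$ of the head chosen for the other $r$ points. By Ramsey's theorem, there is a set $Y$ of $rL$ points on which the color is a constant $(c_0,\dots,c_r)$. Thus, for $I\subseteq Y$ and $1\le l<r$, the head $g_I$ equals $c_l$ at every point of $Y$ strictly between $i_l$ and $i_{l+1}$.

Split $Y$ into consecutive intervals $Y_1,\dots,Y_r$ of size $L$, and consider the sets $I$ with $i_l\in Y_l$ for all $l$. Let $l$ be odd. If $c_l=0$, then $i_l$ is the last point of $Y_l$ at which $g_I$ equals $1$. If $c_l=1$, then $i_{l+1}$ is the first point of $Y_{l+1}$ at which $g_I$ equals $0$. So $g_I|_Y$ determines $W+1$ of the points of $I$, at indices that do not depend on $I$. It follows that $\cG$ induces at least $L^{W+1}$ labelings on $rL$ points. For large $L$ this contradicts the growth condition, so $\none\le2W+2$. Standard networks with $W$ parameters satisfy the growth condition by Lemma~\ref{lem:omin}.

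For the lower bound we use a construction in the style of Baum \cite{baum}. Take any set $Y$ of even size on the moment curve in $\mathbb R^k$. For any group of at most $k$ of its points, there is an affine function $\lambda$ that vanishes on $Y$ exactly at that group. After scaling, $|\lambda|\ge1$ on the rest of $Y$. Then
\[
\mathrm{ReLU}(\lambda+1)-2\,\mathrm{ReLU}(\lambda)+\mathrm{ReLU}(\lambda-1)
\]
is the indicator of the group on $Y$. With $v$ units we can therefore represent the indicator of any subset of $Y$ of size at most $k\lfloor v/3\rfloor$, so $Y$ is $k\lfloor v/3\rfloor$-shattered. One unit applied to the first coordinate, followed by the output threshold, splits $Y$ evenly. Hence $b_n=\infty$ for all $n\le k\lfloor v/3\rfloor$.
\end{proof}

\end{document}
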